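# Iterated Support Triangle Lifting

Claude

*Autonomous unpublished manuscript*

The Support Triangle Machine (STM) of Li and Hao turns single-neuron approximations into a multi-neuron approximation by visiting each neuron once. We ask what happens when the machine is run again on its own output, with new triangles each time. Does it reach the convex hull, and after how many passes?

We answer this for *exact* triangle lifting, which starts from the single-neuron hulls, removes one support triangle at a time, and convexifies what remains. For every $L$-Lipschitz activation on $[0,1]$, $\lceil 3L/(2\varepsilon)\rceil^3$ passes give error at most $\varepsilon$, for any number of neurons and any compact convex input set. The exponent 3 is optimal for every $C^2$ activation that is neither convex nor concave, such as *Sigmoid* and *Tanh* on a range around zero.

For convex Lipschitz activations there is a gap. One pass suffices if the activation has at most two linear pieces, and otherwise $\Omega(\varepsilon^{-2})$ passes are needed in the worst case. When the activation is also piecewise analytic, we determine the exact order from how flat its graph is. The upper bounds use triangles fixed in advance. The lower bounds need only two neurons and hold for every choice of triangles.

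## 1 Introduction

The tightest convex approximation of a network layer is the convex hull of its graph. Since this hull is hard to compute, verifiers assemble approximations of it from simpler steps [10, 13, 17]. Li and Hao [9] identified one such step. A *support triangle* lies between an activation and its single-neuron bound, so the graph avoids it, and this planar fact can be lifted to constraints that involve all the neurons. Their STM makes one pass over the neurons and picks the triangles of largest area.

**Motivation.** Li and Hao leave open how best to choose a triangle. For a curved activation, however, any one triangle misses part of the region above the graph. The natural remedy is to feed the output back into the machine and choose other triangles. Whether this recovers the hull, and how quickly, measures the strength of the support triangle itself, independently of any selection heuristic.

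**This Work.** We study this process when each lift is carried out exactly and the activation is Lipschitz. A pass uses at most one upper and one lower triangle per neuron. Let $N_F(\varepsilon)$ be the number of passes that the activation $F$ needs, in the worst case over input sets, to reach error $\varepsilon$.

A point that survives many lifts is the mean of a martingale that dodges each triangle in turn. Dodging costs variance, and the total variance is bounded, which gives upper bounds that do not depend on the dimension. For the lower bounds, we give two neurons the same input and ask the machine to discover that they have the same output. Its progress is limited by the argument that limits the overhang of a stack of blocks [15].

**Main Contributions.**

- We prove $N_F(\varepsilon)\le\lceil 3L/(2\varepsilon)\rceil^3$ for every $L$-Lipschitz $F$ on $[0,1]$.
- We prove $N_F(\varepsilon)=\Theta(\varepsilon^{-3})$ for every $C^2$ activation that is neither convex nor concave.
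- We show that a convex Lipschitz activation needs either one pass or $\Omega(\varepsilon^{-2})$ passes.
- We find the order of $N_F$ for every piecewise analytic convex activation. Apart from the one-pass case, it is $\varepsilon^{-2}$, $\varepsilon^{-2}\log(1/\varepsilon)$, or $\varepsilon^{-(3-3/p)}$ with $4\le p\le\infty$.

These results cover every analytic activation and all five functions evaluated in [9].

**Paper Outline.** Sect. 2 defines iterated lifting. Sect. 3 proves the upper bounds and Sect. 4 the lower bounds. Sect. 5 combines them into a classification. Sect. 6 discusses related work and Sect. 7 concludes.

**Notations.**

- The range of each neuron is rescaled to $[0,1]$, and $F:[0,1]\to\mathbb R$ is Lipschitz. It acts on vectors coordinate-wise.
- For an interval $I$, the *chord* $c_I$ is the affine function that agrees with $F$ at the ends of $I$, and $\mathrm{sl}(I)$ is its slope. For convex $F$, the *sag* of $I$ is $\max_I(c_I-F)$.
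- The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $F$. Asymptotic statements refer to $\varepsilon\to0$.

## 2 Iterated Lifting

This section restates support triangles as functions and defines the number of passes.

### 2.1 Support Triangles as Wedges

Let $\mathcal S$ be the convex hull of the graph of $F$, which is the tightest single-neuron approximation.

**Definition 2.1 (Wedge).** An *upper wedge* is a function $T\ge F$ on $[0,1]$ that is the maximum of two affine functions. A *lower wedge* is a function $T\le F$ that is the minimum of two affine functions.

The two supporting sides of a support triangle extend to a wedge, because outside the triangle they run beyond its base line. A vertical side can first be tilted outward, as $F$ is Lipschitz. Conversely, the part of $\mathcal S$ that a wedge cuts off is empty or is a triangle with its base on the boundary of $\mathcal S$. Thus wedges describe support triangles whose base may be any segment of a linear bound.

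**Example 2.2.** If $F$ is $L$-Lipschitz, then $F(t)\pm L|x-t|$ are wedges for every $t$. If $F$ is convex, the piecewise linear interpolant $T_t$ of $F$ at $0,t,1$ is an upper wedge, and we call $t$ its *apex*. For $0<t<1$ these are the Type I stable triangles of [9]. □

### 2.2 Problem Formulation

For a compact convex set $X\subseteq[0,1]^n$, the Cartesian product and the hull are

$$\mathcal M_0=\{(x,y): x\in X,\ (x_d,y_d)\in\mathcal S\text{ for all }d\},\qquad \mathcal H=\mathrm{Conv}\{(x,F(x)):x\in X\}.$$

**Definition 2.3 (Lift).** The *lift* of $\mathcal M$ by an upper wedge $T$ on neuron $d$ is

$$\mathrm{Conv}\big(\mathcal M\cap\{y_d\le T(x_d)\}\big).$$

For a lower wedge the inequality is reversed. A *pass* visits $d=1,\dots,n$ and applies at most one upper and one lower wedge to each neuron. A *run* is a sequence of passes starting from $\mathcal M_0$.

Every set $\mathcal M$ in a run satisfies $\mathcal H\subseteq\mathcal M\subseteq\mathcal M_0$.

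**Definition 2.4 (Pass Complexity).** The *error* of $\mathcal M$ is

$$\sup_{(x,y)\in\mathcal M}\ \min_{(x,y')\in\mathcal H}\|y-y'\|_\infty .$$

We write $N_F(\varepsilon)$ for the least $N$ such that, for every $n$ and $X$, some run of $N$ passes has error at most $\varepsilon$.

### 2.3 Discussion

The lift is the strongest convex conclusion that follows from knowing that the graph lies in $\mathcal M$ and avoids the triangle. The pairing technique of [9, 10] lists only hyperplanes through a facet of one supporting face and a vertex of the other, so it may return a larger set. Since lifts are monotone in $\mathcal M$, our lower bounds apply to every implementation that returns a superset of the exact lift. Our upper bounds are claimed only for the exact lift. They count passes and do not bound running time, because the description of $\mathcal M$ may grow with every lift.

## 3 Convergence of Iterated Lifting

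This section represents surviving points by martingales and then gives two schedules of triangles.

### 3.1 Martingale Representation

**Lemma 3.1.** *Suppose $(x,y)$ survives $K$ lifts. Then there is a finitely supported martingale $Z_0=(x,y),Z_1,\dots,Z_K$ in $\mathcal M_0$ such that $Z_k$ satisfies the wedge inequality of lift $K+1-k$ for each $k\ge1$.*

*Proof.* Let $\mathcal M_i$ be the set after $i$ lifts. A point $Z_{k-1}\in\mathcal M_{K+1-k}$ is a finite convex combination of points of $\mathcal M_{K-k}$ that satisfy that inequality. Draw $Z_k$ from this combination. □

The martingale meets the wedges in reverse order. We describe schedules in the martingale's order, and the machine executes them backwards.

Write $Z_k=(\vec\xi_k,\vec\eta_k)$. For a fixed neuron $d$, let $(\xi_k,\eta_k)$ be its coordinates and let $g_k=\eta_k-F(\xi_k)$ be its *gap*. For every $k$,

$$\big(x,\ \mathbb E F(\vec\xi_k)\big)\in\mathcal H,\qquad y_d-\mathbb E F(\xi_k)=\mathbb E g_k. \tag{1}$$

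We write $\mathbb E_\sigma$ for expectation conditional on the history up to time $\sigma$.

### 3.2 Lipschitz Activations

**Theorem 3.2.** *If $F$ is $L$-Lipschitz, then for each integer $r\ge1$ there is a schedule of $r^3$ passes whose error is at most $3L/(2r)$ for every $n$ and $X$.*

*Proof.* Take the grid $t_i=(2i-1)/(2r)$ for $1\le i\le r$. A *block* consists of $r$ passes, the $i$-th of which applies the wedges $F(t_i)\pm L|x-t_i|$ to every neuron. Run $r^2$ blocks.

Fix a neuron. Let block $j$ occupy the times $(\sigma,\sigma']$, and put $V_j=\mathbb E(\xi_{\sigma'}-\xi_\sigma)^2$. Let $t$ be a grid point nearest to $\xi_\sigma$, and let $\tau$ be the time in the block at which this neuron meets the upper wedge at $t$. Both are known at time $\sigma$. Therefore

$$\eta_\sigma=\mathbb E_\sigma\eta_\tau\le F(t)+L\,\mathbb E_\sigma|\xi_\tau-t|\le F(\xi_\sigma)+L/r+L\,\mathbb E_\sigma|\xi_\tau-\xi_\sigma|.$$

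Together with the same argument for the lower wedge, this gives $|\mathbb Eg_\sigma|\le L/r+L\sqrt{V_j}$.

A martingale in $[0,1]$ has $\sum_jV_j\le1/4$, so the average of $\sqrt{V_j}$ over the blocks is at most $1/(2r)$. Average the hull points (1) over the starting times of the blocks. The result lies in $\mathcal H$ and is within $3L/(2r)$ of $y$ in every coordinate. □

The proof also allows a different $L$-Lipschitz activation at each neuron.

### 3.3 Convex Activations

Now let $F$ be convex. Then $g_k$ is a nonnegative supermartingale, so lifts on other neurons cannot increase its mean. We may therefore treat each neuron separately and record the martingale only when it meets that neuron's upper wedges. By (1) at the final time, a bound on the last recorded $\mathbb Eg$ for each neuron bounds the error.

If $F$ has at most two linear pieces, then $T=F$ is an upper wedge and one pass gives error zero. This is a case of Balas's sequential convexification [3].

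For general convex $F$, scale the output so that the slopes of $F$ lie in an interval of length 1. Then

$$T_t(x)-F(x)\le|x-t|. \tag{2}$$

Fix $0<\varepsilon\le1$. From left to right, cut $[0,1]$ into *arcs* $I_1,\dots,I_m$, each as long as possible subject to having sag at most $\varepsilon$. Let $w_j=|I_j|$. Every arc but the last has sag exactly $\varepsilon$, and hence width at least $\varepsilon$. So $m\le1+1/\varepsilon$.

For $I_j=[a,b]$, define

$$\ell_j^-=\mathrm{sl}(I_j)-\mathrm{sl}([0,a]),\qquad \ell_j^+=\mathrm{sl}([b,1])-\mathrm{sl}(I_j),\qquad \nu_j=\frac{\min(\ell_j^-,\ell_j^+)\,w_j}{\varepsilon},$$

with $\ell_1^-=\ell_m^+=0$. Note that $0\le\ell_j^\pm\le1$, so $\nu_j\le w_j/\varepsilon$. We have

$$T_t(x)-F(x)\le\varepsilon+\ell_j^-(t-x)\qquad\text{for }t\in I_j,\ x\le t. \tag{3}$$

Indeed, $F\ge c_{I_j}-\varepsilon$ on $[0,1]$. The function $T_t-c_{I_j}$ is affine on $[0,t]$, equals $a\ell_j^-\le t\ell_j^-$ at $0$, and is nonpositive at $t$. The mirror image of (3) holds with $\ell_j^+$ for $x\ge t$.

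The following potential takes the role that variance played in Theorem 3.2.

**Lemma 3.3 (Potential).** *There is a convex function $\Phi$ with $-\varepsilon\le\Phi-F\le2\varepsilon$ such that, for every $j$:*

1. *$\Phi''=\varepsilon/w_j^2$ inside $I_j$;*
2. *$\Phi-\frac{\varepsilon}{2w_j}\mathrm{dist}(\cdot,I_j)$ is convex.*

*Proof.* Let $\theta\in[0,1]$ be the affine coordinate on $I_j$. Put $\Phi=c_{I_j}+\frac\varepsilon2\theta(\theta-1)$ for $j<m$, and $\Phi=c_{I_m}+\frac\varepsilon2\theta(\theta+1)$ on the last arc. This function is continuous, and the stated bounds and (1) of the lemma are immediate.

On an arc of sag $\varepsilon$, the slope of $F$ at each end differs from that of the chord by at least $\varepsilon/w_j$. Hence $\mathrm{sl}(I_{j+1})-\mathrm{sl}(I_j)$ is at least $\varepsilon/w_j+\varepsilon/w_{j+1}$ if $j+1<m$, and at least $\varepsilon/w_j$ if $j+1=m$. After the quadratic terms are added, in both cases the slope of $\Phi$ jumps by at least $\varepsilon/(2w_j)+\varepsilon/(2w_{j+1})$ between $I_j$ and $I_{j+1}$. This gives convexity and the second property. □

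A *sweep* of $I_j$ applies the wedges $T_t$ at $r_j+1$ equally spaced apexes from one end of $I_j$ to the other, where $r_j=\lfloor\nu_j\rfloor+1$. It moves left to right if $\ell_j^-\le\ell_j^+$, and right to left otherwise. Put

$$\mu_j=\lceil2\nu_j^2+8w_j/\varepsilon\rceil.$$

**Lemma 3.4 (Sweep).** *Let $\sigma$ be a stopping time with $\xi_\sigma\in I_j$. Let $\sigma'$ be known at time $\sigma$, and suppose that $(\sigma,\sigma']$ contains a full sweep of $I_j$. Then*

$$\mathbb E_\sigma g_{\sigma'}\le3\varepsilon+\tfrac14\mu_j\Delta,\qquad\text{where }\Delta=\mathbb E_\sigma\Phi(\xi_{\sigma'})-\Phi(\xi_\sigma)\ge0.$$

*Proof.* By symmetry, let the sweep move left to right through $a=t_0<\dots<t_r=b$. Drop the index $j$ and write $\ell=\ell^-$. For a fixed choice of subgradient $\Phi'$, let

$$D_k=\Phi(\xi_k)-\Phi(\xi_{k-1})-\Phi'(\xi_{k-1})(\xi_k-\xi_{k-1})\ge0.$$

The martingale property gives $\mathbb E_\sigma\sum_{\sigma<k\le\sigma'}D_k=\Delta$.

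Let $\tau$ be the first time in the sweep at which $\xi$ is at or to the left of the current apex. If there is no such time, let $\tau$ be the last time of the sweep. Put $\rho=\mathrm{dist}(\xi_\tau,I)$.

If $\xi_\tau\le t_0$ at the first step, or if no such time exists, then (2) gives $g_\tau\le\rho$. Otherwise $\xi_{\tau-1}>t_{i-1}$ and $\xi_\tau\le t_i$ for the current index $i\ge1$. Put $h=\big(t_{i-1}-\max(\xi_\tau,a)\big)_+$. By (3),

$$g_\tau\le\varepsilon+\ell\,(w/r+h+\rho)\le2\varepsilon+\ell h+\rho.$$

The step from $\xi_{\tau-1}$ to $\xi_\tau$ crosses a subinterval of $I$ of length $h$, so $D_\tau\ge\varepsilon h^2/(2w^2)$. Thus

$$\ell h\le\varepsilon+\frac{\ell^2h^2}{4\varepsilon}\le\varepsilon+\frac{\nu^2}{2}D_\tau .$$

In every case, $g_\tau\le3\varepsilon+\frac12\nu^2D_\tau+\rho$.

We have $\mathbb E_\sigma D_\tau\le\Delta$. Jensen's inequality and the second property in Lemma 3.3 give $\mathbb E_\sigma\rho\le(2w/\varepsilon)\Delta$. Since $\mathbb E_\sigma g_{\sigma'}\le\mathbb E_\sigma g_\tau$, the claim follows. □

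**Theorem 3.5.** *Let $F$ be convex and scaled as above, and put $W(\varepsilon)=\varepsilon^{-2}+\sum_j\nu_j^3$. For each integer $s\ge0$, there is a schedule of $O\big(\sum_{i=0}^sW(2^{-i})\big)$ passes whose error is at most $8\cdot2^{-s}$ for every $n$ and $X$. The implied constant is absolute.*

*Proof.* We first build one *stage* at scale $\varepsilon$. Take $\mu_j$ sweeps of $I_j$ and give them the time stamps $1/\mu_j,2/\mu_j,\dots,1$. List the sweeps of all arcs in order of their stamps. Since $\nu_j\le w_j/\varepsilon$, $\sum_jw_j=1$ and $m\le1+1/\varepsilon$, the stage has length

$$\sum_j\mu_j(r_j+1)=O(W(\varepsilon)).$$

Let $\sigma(\omega)$ be the time at which all sweeps with stamp at most $\omega$ are finished. Start with $\omega_0=0$. Given $\omega_i<1$, choose an arc $I_j$ containing $\xi_{\sigma(\omega_i)}$, and let $\omega_{i+1}$ be the next multiple of $1/\mu_j$. This sequence reaches 1 in a bounded number of steps.

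Lemma 3.4 applies between $\sigma(\omega_i)$ and $\sigma(\omega_{i+1})$. By the supermartingale property, it also bounds the conditional mean of the gap $g_{\rm end}$ at the end of the stage. Multiply that bound by $\omega_{i+1}-\omega_i$, which is at most $1/\mu_j$ and is known at time $\sigma(\omega_i)$. Summing over $i$ and taking expectations gives

$$\mathbb Eg_{\rm end}\le3\varepsilon+\tfrac14\,\mathbb E\big[\Phi(\xi_{\rm end})-\Phi(\xi_{\rm start})\big].$$

As $\eta$ is a martingale, $\mathbb E[F(\xi_{\rm end})-F(\xi_{\rm start})]=\mathbb Eg_{\rm start}-\mathbb Eg_{\rm end}\le\mathbb Eg_{\rm start}$. Lemma 3.3 then yields

$$\mathbb Eg_{\rm end}\le4\varepsilon+\tfrac14\mathbb Eg_{\rm start}.$$

Concatenate the stages for $\varepsilon=1,\frac12,\dots,2^{-s}$. Initially $g\le1$, and by induction $\mathbb Eg\le8\varepsilon$ after the stage at scale $\varepsilon$. □

## 4 Limits of Iterated Lifting

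This section shows that one fixed input polytope forces slow convergence, however the triangles are chosen.

### 4.1 Corner Cutting

A *profile* on an interval $I$ starts as $\psi=\min(\theta,1-\theta)$, where $\theta\in[0,1]$ is the affine coordinate on $I$. A *cut* replaces $\psi$ on a subinterval by its chord. Profiles stay concave, take values in $[0,\frac12]$, and vanish at the ends of $I$.

The next lemma is the mass-movement bound of Paterson, Peres, Thorup, Winkler and Zwick [15, Lemma 5.10], adapted to functions.

**Lemma 4.1.** *After at most $\frac3{16}\delta^{-3}$ cuts, each of length at most $\delta|I|$, we have $\max\psi\ge\frac18$.*

*Proof.* Take $I=[0,1]$. Suppose a cut on an interval with midpoint $z$ subtracts $f$ from $\psi$. It lowers $\int\psi'^2$ by exactly $\int f'^2$, because the new slope is constant there and $\int f'=0$. It lowers the area $\int\psi$ by

$$\int f=-\int(\theta-z)f'\le\Big(\frac{\delta^3}{12}\int f'^2\Big)^{1/2}.$$

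Initially $\int\psi'^2=1$ and $\int\psi=\frac14$. By Cauchy–Schwarz, $k$ cuts remove area at most $(k\delta^3/12)^{1/2}\le\frac18$. □

### 4.2 Twin Neurons

For any $n\ge2$, let $X_n=\{x\in[0,1]^n:x_1\ge x_2\}$. Write $P(s,y_1,y_2)$ for the point with $x_1=x_2=s$, with the given $y_1,y_2$, and with $(x_d,y_d)=(0,F(0))$ for $d\ge3$. We use three facts.

- These points satisfy every wedge inequality on a neuron $d\ge3$.
- If $(s,y)\in\mathcal S$, then $P(s,y,y)\in\mathcal H$, so this point is never lost.
- Since $x_1=x_2$ defines a face of $X_n$, every point of $\mathcal H$ with $x_1=x_2$ has $y_1=y_2$. So a set containing $P(s,y_1,y_2)$ has error at least $|y_1-y_2|/2$.

**Definition 4.2 (Sharp Interval).** A compact interval $J\subset(0,1)$ is *$\kappa$-sharp*, for $\kappa>0$, if every upper wedge $T$ has a point $t$ such that $T(s)\ge F(s)+\kappa|s-t|$ on $J$.

**Lemma 4.3.** *Let $F$ be convex on $[l,u]\subseteq[0,1]$, and let $J\subset(l,u)$ be a compact interval. Suppose that at each $s\in J$, some supporting line of $F|_{[l,u]}$ passes at least $\kappa$ below the graph at both $l$ and $u$. Then $J$ is $\kappa$-sharp.*

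*Proof.* Choose $t\in[l,u]$ such that $T$ is affine on $[l,t]$ and on $[t,u]$. Let $s\in J$ with $s\le t$, and let $\lambda$ be the given line at $s$. Then $T-\lambda$ is affine on $[l,t]$, at least $\kappa$ at $l$, and nonnegative at $t$. Hence $T(s)-F(s)\ge\kappa(t-s)/(t-l)\ge\kappa(t-s)$. The case $s\ge t$ is symmetric. □

### 4.3 Convex Activations

**Theorem 4.4.** *Let $F$ be convex and not affine, let $J$ be $\kappa$-sharp, and let $\varepsilon$ be small in terms of $F$ and $J$. Let $I_1,\dots,I_m\subseteq J$ be intervals with disjoint interiors, sags at most $\varepsilon$, and widths $w_j\ge4\varepsilon/\kappa$. Then every run on $X_n$ with error less than $\varepsilon/16$ has at least*

$$\frac{3}{4096}\Big(\frac\kappa\varepsilon\Big)^3\sum_jw_j^3$$

*passes.*

*Proof.* Fix $I=I_j$, with chord $c$. We maintain a profile $\psi$ on $I$ such that

$$P\big(s,\ c(s)+\varepsilon\psi(s),\ c(s)\big)\in\mathcal M\qquad\text{for all }s\in I.$$

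Both outputs lie in $[F(s),F(s)+2\varepsilon]$. The invariant therefore holds initially once $2\varepsilon\le\min_J(c_{[0,1]}-F)$, and lower wedges preserve it.

Consider an upper wedge on neuron 1 or 2, with $t$ as in Definition 4.2. It keeps all our points with $s$ outside $U=(t-2\varepsilon/\kappa,\ t+2\varepsilon/\kappa)$. It also keeps the two points at the ends of $I$, which lie on the graph. If $U$ meets $I$, take convex combinations of the points at the two ends of $U\cap I$. They restore the invariant, with $\psi$ cut on that interval.

An error below $\varepsilon/16$ forces $\max\psi<\frac18$. By Lemma 4.1, $I_j$ has then received more than $\frac3{16}(\kappa w_j/(4\varepsilon))^3$ cuts. A run of $N$ passes has at most $2N$ upper wedges on the first two neurons, and each $U$ meets at most two of the intervals. So there are at most $4N$ cuts in total. □

### 4.4 Activations with Mixed Curvature

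For a convex activation, curvature lets the machine work on short intervals separately. When part of the graph lies in the interior of $\mathcal S$, hull points below the graph can cancel this curvature, and a whole interval behaves as if it were flat.

**Theorem 4.5.** *Let $F\in C^2[0,1]$ be neither convex nor concave. Then every run on $X_n$ with error at most $\varepsilon$ has $\gtrsim\varepsilon^{-3}$ passes.*

*Proof.* We first find a point where $F''>0$ and $F$ is strictly above its convex envelope. Take a maximal open interval on which $F$ exceeds the envelope. There the envelope is a line $\lambda$, which meets $F$ at both ends and satisfies $\lambda\le F$ on $[0,1]$. If $F''\le0$ on the interval, then $F-\lambda$ has nonzero derivative at both ends. Since $F-\lambda\ge0$, these ends must be 0 and 1. Then $F$ is concave, a contradiction.

Around such a point, choose $J=[a,b]$ and constants $\kappa,\gamma,B>0$ such that:

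- $F''>0$ on a neighborhood of $J$, and $J$ is $\kappa$-sharp by Lemma 4.3;
- $F''\le2B$ on $J$;
- $(s,F(s)-\gamma)\in\mathcal S$ for all $s\in J$.

Shrink $J$ so that $Q(s)=(B/\gamma)(s-a)(b-s)$ is at most $\frac1{16}$. We maintain a profile $\psi$ on $J$ such that

$$P\big(s,\ F(s)+\varepsilon\varphi(s),\ F(s)\big)\in\mathcal M\quad\text{for all }s\in J,\qquad\text{where }\varphi=(\psi-Q)_+.$$

This holds initially for small $\varepsilon$, because $F$ is strictly convex near $J$. Only upper wedges on neuron 1 can remove these points.

Given such a wedge, let $[\alpha,\beta]=J\cap[t-\varepsilon/\kappa,\ t+\varepsilon/\kappa]$. If this is empty or a single point, nothing is removed. Otherwise, all points with $s\notin(\alpha,\beta)$ are kept. Let a bar denote linear interpolation between $\alpha$ and $\beta$. For $s\in(\alpha,\beta)$, the new set contains

$$P\big(s,\ F(s)+e+\varepsilon\bar\varphi(s),\ F(s)+e\big),\qquad 0\le e=\bar F(s)-F(s)\le B(s-\alpha)(\beta-s).$$

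Mix this point with the hull point $P(s,F(s)-\gamma,F(s)-\gamma)$, giving the latter weight $\pi=e/(e+\gamma)$. The result is

$$P\big(s,\ F(s)+\varepsilon(1-\pi)\bar\varphi(s),\ F(s)\big).$$

Since $\bar\varphi\le1$ and $Q-\bar Q=(B/\gamma)(s-\alpha)(\beta-s)$, we have

$$(1-\pi)\bar\varphi\ \ge\ \bar\varphi-e/\gamma\ \ge\ \bar\psi-\bar Q-(Q-\bar Q)\ =\ \bar\psi-Q.$$

Mixing further with $P(s,F(s),F(s))$ lowers the offset to exactly $\varepsilon(\bar\psi-Q)_+$. This restores the invariant, with $\psi$ cut on $[\alpha,\beta]$.

Each pass thus makes at most one cut, of length at most $2\varepsilon/\kappa$. After at most $\frac3{16}(\kappa|J|/(2\varepsilon))^3$ passes, Lemma 4.1 gives $\max\varphi\ge\frac1{16}$, so the error is at least $\varepsilon/32$. Rescaling $\varepsilon$ proves the theorem. □

## 5 Classification of Activations

This section evaluates the preceding bounds. Concave activations reduce to convex ones by negation.

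We call $F$ *piecewise analytic* if $[0,1]$ splits into finitely many closed intervals, on each of which $F$ has an analytic extension to a neighborhood.

**Definition 5.1 (Flatness).** Let $F$ be convex and piecewise analytic. A one-sided tangent $\lambda$ at $z$ has *order* $q$ if $F(x)-\lambda(x)\asymp|x-z|^q$ near $z$ on that side, and order $\infty$ if $F=\lambda$ there. It is *free* if it passes through neither $(0,F(0))$ nor $(1,F(1))$. The *flatness* of $F$ is the largest order of a free tangent.

**Theorem 5.2.** *Let $F$ be Lipschitz on $[0,1]$.*

*(i) If $F$ is $C^2$ and neither convex nor concave, then $N_F(\varepsilon)\asymp\varepsilon^{-3}$.*

*(ii) If $F$ is convex with at most two linear pieces, then one pass gives the hull. For every other convex $F$, we have $\varepsilon^{-2}\lesssim N_F(\varepsilon)\lesssim\varepsilon^{-3}$.*

*(iii) If $F$ is one of these other convex functions and is piecewise analytic with flatness $p$, then*

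$$N_F(\varepsilon)\asymp R_p(\varepsilon):=\begin{cases}\varepsilon^{-2},&p=2,\\ \varepsilon^{-2}\log(1/\varepsilon),&p=3,\\ \varepsilon^{-(3-3/p)},&4\le p\le\infty.\end{cases}$$

*The upper bounds are attained by schedules independent of $n$ and $X$. The lower bounds hold on $X_n$ for every $n\ge2$.*

*Proof.* Part (i) follows from Theorems 3.2 and 4.5. Now let $F$ be convex and scaled as in Sect. 3.3, where the two-piece case was settled. Let $[0,a^*]$ and $[b^*,1]$ be the maximal affine end pieces, which may be single points. In the remaining case $a^*<b^*$, and every supporting line at a point of $(a^*,b^*)$ misses both ends of the graph.

*Part (ii).* The upper bound is Theorem 3.2. Fix a nondegenerate compact interval $J\subset(a^*,b^*)$. It is sharp by Lemma 4.3 and compactness. Cut it into $m=\lceil\sqrt{2/\varepsilon}\rceil$ equal intervals. On at least half of them the slope of $F$ increases by at most $2/m$, so their sag is at most $2/m^2\le\varepsilon$. These intervals have $\sum w_j^3\gtrsim\varepsilon$, and Theorem 4.4 gives $N_F(\varepsilon)\gtrsim\varepsilon^{-2}$.

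*Lower bound in (iii).* The case $p=2$ follows from (ii). Otherwise take a free tangent of order $p$, say the right tangent at $z$. A short interval $J=[z,z+\delta]$ is sharp by Lemma 4.3. Apply Theorem 4.4 to the following intervals.

- If $p=\infty$, use $J$ itself.
- If $4\le p<\infty$, use $[z,z+\beta\varepsilon^{1/p}]$ with a small constant $\beta$.
- If $p=3$, use the intervals between consecutive points $z+\beta(i^2\varepsilon)^{1/3}$ in $J$. Their widths are $\asymp(\varepsilon/i)^{1/3}$, for $i$ up to order $\varepsilon^{-1/2}$. Since $F''(x)\asymp x-z$, their sags are at most $\varepsilon$ when $\beta$ is small. Here $\sum w_i^3\asymp\varepsilon\log(1/\varepsilon)$.

In each case we obtain $N_F(\varepsilon)\gtrsim R_p(\varepsilon)$.

*Upper bound in (iii).* For $p=\infty$, use Theorem 3.2. For $p<\infty$, it suffices by Theorem 3.5 to prove $\sum_j\nu_j^3\lesssim R_p(\varepsilon)$, since $R_p(2^{-i})$ grows geometrically in $i$.

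As $p<\infty$, $F$ has no affine piece inside $[a^*,b^*]$. So we can split $[a^*,b^*]$ into finitely many intervals $K$, each with an endpoint $z$ and an integer $q\ge2$, such that $F''(x)\asymp|x-z|^{q-2}$ on $K$. Together with the two end pieces, they cover $[0,1]$.

Attach each arc $I$, of width $w$, to the member $K$ of this cover for which $I'=I\cap K$ is longest. Then $|I'|\gtrsim w$. Since $0\le c_I-F\le\varepsilon$ on $I'$, we have $|\mathrm{sl}(I)-\mathrm{sl}(I')|\le\varepsilon/|I'|$.

Subtracting an affine function changes neither sags nor $\nu$. Subtract the tangent at 0, so that $F$ is nondecreasing and vanishes on $[0,a^*]$. Then $\ell^-\le\mathrm{sl}(I)$, and therefore

$$\nu\lesssim 1+w\,\mathrm{sl}(I')/\varepsilon. \tag{4}$$

Arcs attached to $[0,a^*]$ thus have $\nu\lesssim1$ and contribute $O(1/\varepsilon)$ in total. The same holds for $[b^*,1]$ by symmetry.

For an arc attached to $K\subseteq[a^*,b^*]$, let $s=\max_{x\in I'}|x-z|$, so that $s\gtrsim w$. On the half of $I'$ farther from $z$, we have $F''\gtrsim s^{q-2}$. The bound on the sag gives

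$$w^2s^{q-2}\lesssim\varepsilon. \tag{5}$$

There are two cases, according to the tangent at $z$ on the side of $K$.

Suppose this tangent is not free. By symmetry, let it pass through $(0,F(0))$. Then $z=a^*$ and $\mathrm{sl}(I')\lesssim s^{q-1}$, so (4) and (5) give $\nu\lesssim\varepsilon^{-1/2}$. Since also $\nu\le w/\varepsilon$, we get $\nu^3\lesssim w/\varepsilon^2$. These arcs contribute $O(\varepsilon^{-2})$.

Suppose the tangent is free, so that $q\le p$. By (5), $w^2\lesssim\min(\varepsilon^{2/q},\ \varepsilon|x-z|^{2-q})$ for every $x\in I'$. Using $\nu^3\le w^3/\varepsilon^3$ and $w\lesssim|I'|$, the arcs attached to $K$ contribute at most a constant times

$$\varepsilon^{-3}\int_0^1\min\big(\varepsilon^{2/q},\ \varepsilon v^{2-q}\big)\,dv\ \asymp\ R_q(\varepsilon)\ \lesssim\ R_p(\varepsilon).\qquad\square$$

Table 1 lists the consequences for common activations. Its orders are worst-case values for exact lifting.

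**Table 1.** Passes needed to reach error $\varepsilon$.

| Activation and range | Order of $N_F(\varepsilon)$ |
|---|---|
| ReLU, LeakyReLU | $1$ |
| $x^2$, $e^x$, Softplus | $\varepsilon^{-2}$ |
| ELU ($\alpha=1$), on a range containing negative inputs | $\varepsilon^{-2}$ |
| $\lvert x\rvert^3$ on $[-1,1]$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| $x^4$ on $[-1,1]$ | $\varepsilon^{-9/4}$ |
| Convex piecewise linear, with at least three pieces in the range | $\varepsilon^{-3}$ |
| Sigmoid, Tanh, GELU, SiLU, with an inflection point inside the range | $\varepsilon^{-3}$ |

In particular, a third linear piece takes a convex activation from the fastest class to the slowest, even though its hull over a polytope is still a polytope.

## 6 Related Works

This section places the results among work on hull approximation, repeated convexification, and mass movement.

### 6.1 Hull Approximation in DNN Verification

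Multi-neuron relaxations include k-ReLU [17], PRIMA [13] and WraLU [10]. Support triangles and STM are due to Li and Hao [9], who establish soundness and compare triangles within one pass. For a single activation composed with an affine map over a box, exact hulls are known for ReLU [1] and for convex and S-shaped functions [5]. Mao, Zhang and Vechev [11] show that even exact layer-wise hulls are incomplete for whole networks. Our question concerns the earlier step of reaching one layer's hull.

### 6.2 Repeated Convexification

For convex $F$, the lift by $T_t$ is the hull of a two-term secant disjunction. Saxena, Bonami and Lee [16] derive cuts from such disjunctions for quadratic constraints, and Belotti [4] treats general nonlinear programs. Balas [3] proved finite convergence of sequential convexification for facial disjunctions, which contains our one-pass case. Owen and Mehrotra [14] proved convergence in the limit for bounded mixed-integer programs.

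Kojima and Takeda [7] bound the iterations of a different procedure, the successive convex relaxation of Kojima and Tunçel [8], in terms of diameters and other properties of the constraints. Zhu, He and Tawarmalani [18] obtain convergent relaxations by refining axis-aligned regions. To our knowledge, matching upper and lower rates for repeated two-term disjunctions on nonlinear activations were not previously known.

### 6.3 Martingales and Mass Movement

Describing iterated convex combinations by martingales goes back at least to Aumann and Hart [2], and Lemma 3.1 is an instance of that idea. Lemma 4.1 is the spread argument of Paterson et al. [15], who used it to show that $N$ blocks overhang a table by $O(N^{1/3})$. Its formulation in terms of chords belongs to the setting of corner cutting [6]. The new ingredients here are the two schedules, the twin-neuron reductions, and the resulting classification.

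## 7 Conclusion

Support triangles, lifted exactly and repeatedly, converge to the multi-neuron hull of every Lipschitz activation at a rate independent of the number of neurons. We determined the worst-case order for all $C^2$ activations of mixed curvature and for all piecewise analytic convex or concave activations. In these classes, anything beyond two linear pieces costs at least order $\varepsilon^{-2}$ passes, whichever triangles are selected.

Two questions remain. For activations such as ReLU6, which are neither smooth nor convex nor concave, we prove only the $O(\varepsilon^{-3})$ upper bound. We also do not know how much of the convergence can be kept when the number of constraints stored after each lift is limited.
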